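# The Collision Simulator: Policy Search through an Unknown Bottleneck Scales as $|S|^{2/3}\log^{1/3}|\Pi|$

Claude

*Autonomous unpublished manuscript*

## Abstract

A transition model that passes through a few abstract states can make reinforcement learning far cheaper. However, when nothing is known about the abstraction, recovering it requires seeing a constant fraction of the states. We show that the bottleneck can be used without being recovered. We consider finite-horizon problems with $|S|$ states and transition matrices of rank at most $d$. The learner receives a finite policy class $\Pi$, but no abstraction, features, value class or resets. Our method, the Collision Simulator, finds a policy within $\epsilon$ of the best in $\Pi$ from $|S|^{2/3}\log^{1/3}|\Pi|+\log|\Pi|$ episodes, up to logarithms and a polynomial in $d$, the horizon, the number of actions and $1/\epsilon$. We prove a lower bound that matches this up to logarithms, for worst-case policy classes with $\log^2|S|\lesssim\log|\Pi|\le|S|$. It uses three abstract states per step, two actions and a logarithmic horizon. Finally, if no transition probability exceeds $C/|S|$, the first term improves to $\sqrt{|S|\log|\Pi|}$ without any rank assumption, with $C$ replacing $d$ in the polynomial factor. The results are statistical: the method enumerates $\Pi$.

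## 1 Introduction

In many applications of reinforcement learning (RL), most states never appear in the data. An agent can then succeed only by exploiting some structure of its environment.

One such structure is a *bottleneck*. In the Bottleneck Simulator of Serban et al. (2018), a state and an action determine the distribution of a discrete abstract state $z\in Z$, and $z$ alone determines the distribution of the next full state. The policy still acts on the full state. Given the map from states to abstract states, they argue that this lowers the cost of model estimation from $O(|S|^2|A|)$ to $O(|S||Z||A|)$ samples. They also hope that a good policy can be learned from far fewer samples than there are states, provided that a suitable abstraction can be learned.

This proviso is a serious obstacle. An arbitrary partition of $S$ cannot be recovered on states that were never visited. The theory of Block MDPs and low-rank MDPs usually avoids the obstacle by assuming a small class of candidate representations that contains the true one (Du et al., 2019; Agarwal et al., 2020). Without such a class, the guarantees we know of are at least linear in $|S|$ (Jedra et al., 2023), are exponential in the rank (Sekhari et al., 2021), or require resets (Krishnamurthy et al., 2025).

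In this paper we ask what a bottleneck is worth to a learner who knows only that it exists. We study online, episodic learning of the best policy in a given class. Our method never assigns an abstract state to any state. It represents the state distribution of each candidate policy as a linear combination of those of a few reference policies. It checks these representations by counting *collisions*, which are pairs of recorded transitions that end in the same state. Collisions become informative long before most states have been seen.

We make three contributions. First, we show that the Collision Simulator needs about $|S|^{2/3}\log^{1/3}|\Pi|+\log|\Pi|$ episodes in any low-rank MDP, up to polynomial factors in the other parameters. It also tolerates an inverse-polynomially small error in the factorization. Second, we prove that the exponents $2/3$ and $1/3$ cannot be improved, even when $\Pi$ contains an optimal policy and the rewards are known. Third, we obtain a square-root rate for MDPs of arbitrary rank whose transitions are spread out.

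## 2 Background

### 2.1 Definitions

An episodic Markov decision process (MDP) has a finite state set $S$, a finite action set $A$ and a horizon $H\ge2$. It has an initial distribution $\rho_1$, transition distributions $P_h(s'|s,a)$ for $h<H$, and rewards $R_h(s,a)\in[0,1]$.

A policy $\pi$ specifies action probabilities $\pi_h(a|s)$. We write $P_h^\pi$ for its state-to-state transition matrix and $\rho_h^\pi$ for its state distribution at step $h$. Distributions are row vectors, so $\rho_{h+1}^\pi=\rho_h^\pi P_h^\pi$. With $r_h^\pi(s)=\sum_a\pi_h(a|s)R_h(s,a)$, the *return* is

$$J(\pi)=\sum_{h=1}^H\rho_h^\pi r_h^\pi .$$

The learner is given a finite policy class $\Pi$ and may run episodes from $\rho_1$. It knows neither $\rho_1$ nor the transitions. With probability $1-\delta$, it must output $\hat\pi$ with $J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\epsilon$, where $\epsilon,\delta\in(0,1)$. The class need not contain an optimal policy.

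We write $L=\log(2|\Pi|)$. Logarithms are natural, and $c$ denotes a positive absolute constant that may change between occurrences.

### 2.2 Bottlenecks and Class Bias

An MDP is a *bottleneck MDP* with abstract states $Z$ if

$$P_h(s'|s,a)=\sum_{z\in Z}P_h(z|s,a)\,P_h(s'|z),$$

where, for each $h$, the distributions $P_h(\cdot|z)$ have disjoint supports. This is the factorization of Serban et al. (2018), except that it may depend on the step. If transitions and rewards depend on a state only through its abstract state, the MDP is a *Block MDP*.

Our upper bound needs less. An MDP has *rank $d$ with class bias $\beta$* if, for each $h$, there is a subspace of $\mathbb R^S$ of dimension at most $d$ within $\ell_1$ distance $\beta$ of every $P_h(\cdot|s,a)$. A bottleneck MDP has rank $|Z|$ with class bias zero. The same is true when the supports overlap.

Finally, an MDP has *peak* at most $C$ if $P_h(s'|s,a)\le C/|S|$ everywhere. Necessarily $C\ge1$, and $C=|S|$ is always valid. We define

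$$\Gamma=\min\Big\{|S|^{2/3}L^{1/3},\ \sqrt{C|S|L}\Big\}.$$

## 3 Collision Simulator

### 3.1 Definition

Fix *reference policies* $\pi_1,\dots,\pi_t\in\Pi$. Their state distributions will play the role of the unknown distributions $P_h(\cdot|z)$.

A *splice* is a sequence $\alpha_1,\dots,\alpha_H\in\mathbb R^t$ with $\alpha_1=(1,0,\dots,0)$. For a policy $\pi$, it defines proposed state distributions and their residuals:

$$y_h=\sum_{i}\alpha_{h,i}\,\rho_h^{\pi_i},\qquad e_h=y_hP_h^\pi-y_{h+1}.$$

These vectors may have negative entries. Since $y_1=\rho_1$, and stochastic matrices do not increase the $\ell_1$ norm,

$$\|\rho_h^\pi-y_h\|_1\le\sum_{j<h}\|e_j\|_1. \tag{1}$$

Let $x_{h,i}^\pi=\rho_h^{\pi_i}P_h^\pi$. Then

$$e_h=\sum_i\alpha_{h,i}\,x_{h,i}^\pi-\sum_i\alpha_{h+1,i}\,x_{h,i}^{\pi_i}. \tag{2}$$

We cannot estimate the vectors in (2) accurately from few samples. We estimate only their inner products.

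**Data:** For each $h\le H$ and $i\le t$, collect three independent batches of $n$ episodes, numbered $b=0,1,2$. Each episode follows $\pi_i$ to a state $s$ at step $h$ and takes a uniformly random action $a$. It records $s$, $a$, the reward and, if $h<H$, the next state $s'$. Let $\hat\mu_{h,i}^b$ be the empirical distribution of $s'$ in batch $b$, and let $\mathbf 1_{s'}$ be the indicator vector of $s'$. Set

$$\hat x_{h,i}^{\pi,b}=\frac{|A|}{n}\sum_{\text{batch }b}\pi_h(a|s)\,\mathbf 1_{s'},\qquad \hat r_{h,i}^{\pi}=\frac{|A|}{n}\sum_{\text{batch }1}\pi_h(a|s)\,R_h(s,a).$$

These are unbiased estimates of $x_{h,i}^\pi$ and $\rho_h^{\pi_i}r_h^\pi$.

**Collision Weights:** Batch 0 is used to discount frequent states. Define

$$w_h(s)=\frac1{|S|}+\frac1t\sum_{i}\hat\mu_{h,i}^0(s),\qquad \langle x,y\rangle_h=\sum_s\frac{x(s)y(s)}{w_h(s)},$$

and write $\|x\|_{(h)}^2=\langle x,x\rangle_h$. The weights sum to 2, so the Cauchy–Schwarz inequality gives

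$$\|x\|_1^2\le2\|x\|_{(h)}^2. \tag{3}$$

Let $G_h^\pi$ be the $2t\times2t$ Gram matrix, in this inner product, of

$$x_{h,1}^\pi,\dots,x_{h,t}^\pi,\ x_{h,1}^{\pi_1},\dots,x_{h,t}^{\pi_t}.$$

Estimate each entry by taking its first vector from batch 1 and its second from batch 2. Each estimate is a weighted count of collisions between two batches. Let $\hat G_h^\pi$ be the symmetric part of the resulting matrix.

**Cost and Return:** For a tolerance $\tau>0$, let $v_h=(\alpha_h,-\alpha_{h+1})$ and define

$$\mathrm{cost}(\pi)=\inf_{\text{splices}}\ \sum_{h<H}v_h^\top\big(\hat G_h^\pi+3t\tau I\big)v_h. \tag{4}$$

With high probability the quadratic form is positive definite, so the minimizer solves one linear system. Using this minimizer, the simulator reports

$$\hat J(\pi)=\sum_{h=1}^H\sum_{i=1}^t\alpha_{h,i}\,\hat r_{h,i}^\pi .$$

All steps are fitted together. This prevents the coefficients from growing geometrically with $h$, as they could if each were computed from the previous one.

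### 3.2 Learning

Start with an arbitrary $\pi_1\in\Pi$. In rounds $t=1,\dots,T$:

1. Collect fresh data for $\pi_1,\dots,\pi_t$, and compute $\mathrm{cost}(\pi)$ for all $\pi\in\Pi$.
2. If every cost is at most $\xi$, stop and output $\hat\pi\in\arg\max_{\pi\in\Pi}\hat J(\pi)$.
3. Otherwise, let $\pi_{t+1}$ be any policy with cost above $\xi$.

The theorems below specify $T$. The other parameters are

$$\xi=\frac{\epsilon^2}{36H^3},\qquad \tau=\frac{\xi}{20HT},\qquad \ell=\log\frac{2|S|HT}{\delta},$$

$$\kappa=\frac{c_1|A|^4T^2\ell^3}{\tau^2},\qquad n=\big\lceil\kappa\,(\Gamma+L+\beta|S|)\big\rceil,$$

where $c_1$ is a sufficiently large absolute constant. The method uses at most $3nHT^2$ episodes. Its running time is polynomial in this number and in $|\Pi|$. It needs rewards only at the recorded state-action pairs.

## 4 Mathematical Analysis

In this section we state an upper bound for low-rank MDPs, a matching lower bound, and an upper bound without a rank assumption.

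**Theorem 1.** *Let $\iota=\log(2|S||A|Hd/(\epsilon\delta))$. There are absolute constants $c_2,c_3>0$ such that the following holds. Suppose the MDP has peak at most $C$ and rank $d$ with class bias*

$$\beta\le\frac{c_2\,\epsilon^2}{|A|\,d^2H^6\iota^2},$$

*and that the bounds $d$, $\beta$ and $C$ are known. Run the Collision Simulator with $T=\lceil c_3Hd\,\iota\rceil$. With probability at least $1-\delta$ it stops, and*

$$\max_{\pi\in\Pi}|\hat J(\pi)-J(\pi)|\le\epsilon/2.$$

*In particular, $J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\epsilon$. The number of episodes is at most*

$$\frac{c\,|A|^4d^6H^{15}\iota^9}{\epsilon^4}\Big(\min\big\{|S|^{2/3}L^{1/3},\sqrt{C|S|L}\big\}+L+\beta|S|\Big). \tag{5}$$

*Proof.* See Appendix B. ∎

We have not optimized the leading polynomial. It is large, so (5) is below $|S|$ only for very large state spaces. The three terms in the parentheses have different sources.

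**Collision Term:** The first term is the cost of checking splices. The following heuristic explains its exponents. Two different distributions that are spread over the state space change the expected number of collisions by about $n^2/|S|$. States of probability about $1/n$ are too rare to be discounted reliably, yet they can produce about $n$ collisions. Uniformly over $\Pi$, the resulting noise is about $\sqrt{nL}$. The signal exceeds the noise once $n\approx|S|^{2/3}L^{1/3}$. A small peak rules out such states and lowers the noise.

**Policy Selection Term:** The second term is the usual cost of uniform estimation over $\Pi$. It is dominated by the first when $L\le|S|$. For the class of all deterministic policies, $L\le1+H|S|\log|A|$, and (5) is linear in $|S|$ up to logarithms. This is the dependence on $|S|$ that Serban et al. (2018) give for a known abstraction.

**Class Bias Term:** Within the stated range, class bias costs additional samples but does not limit the final accuracy. A bias of at most $\Gamma/|S|$ changes the bound by only a constant factor. We do not know whether the term $\beta|S|$ is necessary.

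The rank assumption is used only to prove that the method stops. With $C=|S|$, the probability that it stops with an inaccurate answer is at most $\delta$ in *every* MDP (Lemmas 1 and 2). Some structure is needed for it to stop, since finding one rewarding path in a binary tree with $|S|$ leaves takes $\Omega(|S|)$ episodes.

The next theorem shows that no method can avoid the collision term.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds whenever $|S|$ is a sufficiently large power of two. Let $m=\lceil25\log|S|\rceil$, $H=m+1$, $|A|=2$ and $C\ge m^2/c_0$. Let $K$ be a power of two with $K=1$ or $m\le K\le|S|$, and put*

$$N=\Big\lfloor\frac{c_0}{m^2}\min\big\{|S|^{2/3}K^{1/3},\ \sqrt{C|S|K}\big\}\Big\rfloor .$$

*There are a known reward function, a class $\Pi$ of $2^{Km}$ policies, and a family of bottleneck MDPs with $|Z|\le3$ and peak at most $C$, such that:*

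1. *In every member of the family, $\Pi$ contains an optimal policy.*
2. *For every learner using fewer than $N$ episodes, there is a member in which $J(\hat\pi)<\max_{\pi\in\Pi}J(\pi)-1/2$ with probability greater than $1/2$. The output $\hat\pi$ need not belong to $\Pi$.*

*For $K=1$, the members are Block MDPs.*

*Proof.* See Appendix C. ∎

Here $L=\Theta(K\log|S|)$. At constant accuracy and confidence, the leading factor in (5) is polylogarithmic in $|S|$ for these parameters. In this regime, the two theorems therefore determine the minimax number of episodes, over worst-case policy classes of a given size:

$$\widetilde\Theta\Big(\min\big\{|S|^{2/3}L^{1/3},\ \sqrt{C|S|L}\big\}\Big).$$

With no restriction on the peak, this is $\widetilde\Theta(|S|^{2/3}L^{1/3})$. The hard MDPs use a different partition at each step. Adding the step to the state turns them into time-homogeneous bottleneck MDPs with $O(\log|S|)$ abstract states.

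The last theorem shows that a small peak can replace the bottleneck altogether.

**Theorem 3.** *Suppose the MDP has peak at most a known $C$, and arbitrary rank. Run the Collision Simulator with $T=\lceil40|A|C^3H^3/\xi\rceil$, omitting the term $\beta|S|$ from $n$. With probability at least $1-\delta$ it stops, and $\max_{\pi\in\Pi}|\hat J(\pi)-J(\pi)|\le\epsilon/2$. The number of episodes is at most*

$$\mathrm{poly}\big(C,|A|,H,1/\epsilon,\log(|S|/\delta)\big)\cdot\big(\sqrt{|S|L}+L\big).$$

*Proof.* See Appendix D. ∎

By Theorem 2, the square root cannot be improved, already for $C=\Theta(\log^2|S|)$.

## 5 Related Work

**Learning the Representation:** Algorithms for Block MDPs and low-rank MDPs typically take a class $\Phi$ of decoders, features or models, and pay a polynomial in $\log|\Phi|$ (Du et al., 2019; Agarwal et al., 2020; Huang et al., 2023). For the class of all partitions, $\log|\Phi|$ is of order $|S|\log|Z|$. Jedra et al. (2023) decode a Block MDP without such a class and show that accurate decoding needs more transitions than there are states. Huang et al. (2018) show that, from a passively observed sequence, even distinguishing a two-state hidden Markov model from independent samples can take $\Omega(|S|)$ observations. Theorem 1 does not conflict with these results, because policy search requires neither task.

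**Agnostic Policy Search:** The closest problem formulation is that of Sekhari et al. (2021), who also assume only low rank and a policy class. For time-homogeneous MDPs, their bound is independent of $|S|$ but of order $(H|A|)^{O(d)}$. They show that exponential dependence on $d$ is necessary when $|S|$ is unrestricted. Jia et al. (2023) study which policy classes are learnable in arbitrary MDPs. Krishnamurthy et al. (2025) obtain polynomial bounds for Block MDPs without a decoder class, using both a local simulator and an exploratory reset distribution. Our results give the cost in $|S|$ of being polynomial in the rank and horizon with ordinary episodes alone.

**Linear Representations of Distributions:** Huang et al. (2023) explore by finding policies whose state distributions span those of the others, using given density features or a class containing them. Efroni et al. (2022) merge action sequences whose state distributions a learned classifier cannot separate. Liu and Moitra (2025) and Golowich et al. (2025) learn low-rank sequence models from queries, and control the growth of linear coefficients by convex optimization. Our joint fit (4) is in the same spirit. The determinant argument is standard in linear bandits (Abbasi-Yadkori et al., 2011).

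**Distribution Testing:** The exponents come from testing whether two distributions are equal. That problem takes $\Theta(|S|^{2/3})$ samples at constant accuracy (Batu et al., 2000; Valiant, 2011; Chan et al., 2014). The leading term becomes $|S|^{2/3}\log^{1/3}(1/\delta)$ at failure probability $\delta$ (Diakonikolas et al., 2021). Our weights are a form of the flattening technique of Diakonikolas and Kane (2016). Our lower bound places the shared heavy elements used in this literature inside a combination lock with rich observations (Krishnamurthy et al., 2016). It chains Rényi divergences as in proofs of group privacy (Bun and Steinke, 2016). The new point is that multi-step exploration and policy search have the same complexity in $|S|$ and $L$ as one such test with failure probability $e^{-L}$. In a related direction, Kong et al. (2020) estimate the optimal value of a linear contextual bandit from a number of samples sublinear in the dimension.

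## 6 Conclusion

We have shown that an unknown bottleneck can be exploited with too little data to identify it. In low-rank MDPs, the Collision Simulator competes with a finite policy class using $|S|^{2/3}L^{1/3}+L$ episodes, up to logarithms and a polynomial in the remaining parameters. The exponents are optimal in the worst case, already with three abstract states per step and a logarithmic horizon. The best dependence on the remaining parameters and on the class bias is open, as is the existence of a method that avoids enumerating the policies.

## A Preliminaries

We use Bernstein's inequality in the following form. Consider $n$ independent, identically distributed variables in $[0,b]$ with mean at most $\mu$. With probability at least $1-2e^{-z}$, their average differs from their mean by at most

$$c\Big(\sqrt{b\mu z/n}+bz/n\Big). \tag{6}$$

Let $\mu_{h,i}$ be the true distribution of $s'$ in the batches for $(h,i)$. Coordinatewise,

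$$0\le x_{h,i}^\pi\le|A|\,\mu_{h,i},\qquad 0\le\hat x_{h,i}^{\pi,b}\le|A|\,\hat\mu_{h,i}^b. \tag{7}$$

**Lemma 1.** *Suppose the peak is at most $C$. Let $B=c_4(T+|S|\ell/n)$ for a sufficiently large absolute constant $c_4\ge1$. With probability at least $1-\delta$, the following hold in every round, for all applicable $h$, $i$ and $\pi\in\Pi$:*

1. *$\mu_{h,i}\le Bw_h$ coordinatewise.*
2. *Every entry of $\hat G_h^\pi-G_h^\pi$ has absolute value at most $\tau$.*
3. *$|\hat r_{h,i}^\pi-\rho_h^{\pi_i}r_h^\pi|\le\tau$.*

*Proof.* Each round uses fresh data, so we condition on its reference policies. We omit the index $h$.

Apply (6) to the indicator of each state. By a union bound over states, steps, batches, reference policies and rounds, with probability at least $1-\delta/3$,

$$\mu_i\le2\hat\mu_i^0+c\ell/n,\qquad \hat\mu_i^2\le2\mu_i+c\ell/n .$$

Since $\hat\mu_i^0\le tw$ and $1\le|S|w$, both $\mu_i$ and $\hat\mu_i^2$ are at most $Bw$. This proves claim 1. The peak bound also gives $\mu_i\le Cw$. Hence $\mu_i\le B_0w$, where $B_0=\min\{B,C\}\ge1$.

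For claim 2, let $x=x_i^\pi$ and $y=x_j^{\pi'}$ with $\pi,\pi'\in\Pi$. Let $\hat x$ and $\hat y$ be their estimates from batches 1 and 2. Then

$$\langle\hat x,\hat y\rangle-\langle x,y\rangle=\langle\hat x-x,\hat y\rangle+\langle x,\hat y-y\rangle .$$

For the first term, condition on batches 0 and 2. The term is a centered average of $n$ independent copies of $|A|\pi(a|s)\hat y(s')/w(s')$. By (7), these lie in $[0,|A|^2B]$, and their mean is

$$\langle x,\hat y\rangle\le|A|^2\sum_s\frac{\mu_i(s)}{w(s)}\,\hat\mu_j^2(s)\le|A|^2B_0 .$$

For the second term, condition on batch 0 only. The term is a centered average of independent copies of $|A|\pi'(a|s)x(s')/w(s')$, which lie in $[0,|A|^2B_0]$.

There are at most $HT^3|\Pi|^2$ entries in total, so we apply (6) with $z=cL\ell$. Outside an additional event of probability $\delta/3$, every error is at most

$$c|A|^2\big(\sqrt\Delta+\Delta\big),\qquad\text{where }\Delta=BB_0L\ell/n .$$

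We bound $\Delta$ in two cases. If $n\ge|S|$, then $B_0\le B\le cT\ell$. Since $n\ge\kappa L$, this gives $\Delta\le cT^2\ell^3/\kappa$. If $n<|S|$, then $B\le cT\ell|S|/n$. Since $n\ge\kappa\Gamma$,

$$\Delta\le cT^2\ell^3\min\Big\{\frac{|S|^2L}{n^3},\frac{C|S|L}{n^2}\Big\}\le\frac{cT^2\ell^3}{\kappa}.$$

For $c_1$ large enough, every error is therefore at most $\tau$. Symmetrization preserves this bound.

Claim 3 follows from Hoeffding's inequality and a union bound, with failure probability at most $\delta/3$. Indeed, the summands lie in $[0,|A|]$ and $n\ge\kappa L$. ∎

On the event of Lemma 1, $\hat G_h^\pi-G_h^\pi$ has operator norm at most $2t\tau$. By (2), $v_h^\top G_h^\pi v_h=\|e_h\|_{(h)}^2$. Thus every splice satisfies

$$\|e_h\|_{(h)}^2+t\tau\|v_h\|_2^2\ \le\ v_h^\top(\hat G_h^\pi+3t\tau I)v_h\ \le\ \|e_h\|_{(h)}^2+5t\tau\|v_h\|_2^2. \tag{8}$$

In particular, the infimum in (4) is attained.

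**Lemma 2.** *On the event of Lemma 1, the following hold for every $\pi\in\Pi$:*

1. *If $\mathrm{cost}(\pi)\le\xi$, then $|\hat J(\pi)-J(\pi)|\le\epsilon/2$.*
2. *If some splice has $\|\alpha_h\|_2\le1$ for all $h$ and $\|e_h\|_{(h)}^2\le\xi/(2H)$ for all $h<H$, then $\mathrm{cost}(\pi)\le\xi$.*

*Proof.* For claim 1, take the minimizing splice. The left side of (8) gives $\sum_h\|e_h\|_{(h)}^2\le\xi$ and $\|\alpha_h\|_1^2\le t\|\alpha_h\|_2^2\le\xi/\tau$. By (1), (3) and Cauchy–Schwarz, $\|\rho_h^\pi-y_h\|_1\le\sqrt{2H\xi}$. Therefore

$$|\hat J(\pi)-J(\pi)|\le\sum_h\Big(\|\rho_h^\pi-y_h\|_1+\tau\|\alpha_h\|_1\Big)\le H\sqrt{2H\xi}+H\sqrt{\xi\tau}\le3H\sqrt{H\xi}=\epsilon/2 .$$

For claim 2, the right side of (8) gives $\mathrm{cost}(\pi)\le\xi/2+10HT\tau=\xi$. ∎

We also need a standard fact about ridge regression, stated for column vectors.

**Lemma 3.** *Let $\lambda>0$ and $\Sigma=\lambda I+\sum_{i\le t}u_iu_i^\top$. For every vector $u$, either $\det(\Sigma+uu^\top)>2\det\Sigma$, or there is $\alpha\in\mathbb R^t$ with*

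$$\|\alpha\|_2\le1,\qquad \Big\|u-\sum_i\alpha_iu_i\Big\|_2^2\le\lambda .$$

*Proof.* The ratio of the determinants is $1+u^\top\Sigma^{-1}u$. Suppose it is at most 2. Put $z=\Sigma^{-1}u$ and $\alpha_i=u_i^\top z$. Then $u-\sum_i\alpha_iu_i=\lambda z$, and

$$\lambda\|z\|_2^2+\|\alpha\|_2^2=u^\top\Sigma^{-1}u\le1 .$$

Both conclusions follow. ∎

## B Theorem 1

We work on the event of Lemma 1. By Lemma 2, it suffices to show that the method stops within $T$ rounds. Define

$$\zeta=\frac{\xi}{32HT|A|B},\qquad \lambda=\frac{\zeta^2}{|S|}.$$

We first check that $\beta\le\zeta$, which is equivalent to

$$32c_4HT|A|\Big(T\beta+\frac{\ell\beta|S|}{n}\Big)\le\xi .$$

The first summand contributes at most $\xi/2$ by the assumption on $\beta$, if $c_2$ is small enough given $c_3$. The second contributes at most $\xi/2$ because $n\ge\kappa\beta|S|$.

For $h\ge2$, the distribution $\rho_h^\pi$ is a mixture of the distributions $P_{h-1}(\cdot|s,a)$. Hence there are vectors $u_h^\pi$, lying for each $h$ in one subspace of dimension at most $d$, with

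$$\|\rho_h^\pi-u_h^\pi\|_1\le\beta .$$

In particular, $\|u_h^\pi\|_2\le2$. In round $t$, let $\Sigma_h$ be the matrix of Lemma 3 formed from $u_h^{\pi_1},\dots,u_h^{\pi_t}$.

Suppose that adding a policy $\pi$ would not more than double any $\det\Sigma_h$. Lemma 3 then gives coefficients $\alpha_h$ with $\|\alpha_h\|_2\le1$ for each $h\ge2$. Together with $\alpha_1$, they form a splice. Let $g_h=\rho_h^\pi-y_h$. Then $g_1=0$, and for $h\ge2$,

$$\|g_h\|_1\le\beta+\sqrt{|S|\lambda}+\sqrt t\,\beta\le4\sqrt T\,\zeta .$$

Since $e_h=g_{h+1}-g_hP_h^\pi$, it follows that $\|e_h\|_1\le8\sqrt T\zeta$. By (2), (7) and Lemma 1, we also have $|e_h|\le2\sqrt T|A|B\,w_h$ coordinatewise. Consequently,

$$\|e_h\|_{(h)}^2\le\|e_h\|_1\max_s\frac{|e_h(s)|}{w_h(s)}\le16T|A|B\zeta=\frac{\xi}{2H}.$$

Lemma 2 gives $\mathrm{cost}(\pi)\le\xi$, so the method does not add this policy.

Every policy that is added therefore doubles at least one of the determinants, and none of them ever decreases. Each matrix $\Sigma_h/\lambda$ has at most $d$ eigenvalues different from 1. If the method failed to stop in all $T$ rounds, we would have

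$$2^T\le\prod_{h=2}^H\det(\Sigma_h/\lambda)\le\Big(1+\frac{4(T+1)}{\lambda}\Big)^{dH}.$$

Since $B\le c_4(T+|S|\ell)$, we have $\log(1/\lambda)\le c(\iota+\log T)$. Thus $T\le cHd(\iota+\log T)$, which is false for $T=\lceil c_3Hd\iota\rceil$ and $c_3$ large enough.

Finally, $\ell\le c\iota$ and $\kappa\le c|A|^4T^4H^8\ell^3/\epsilon^4$. Substituting into the episode bound $3nHT^2$ gives (5). ∎

## C Theorem 2

Write $M=|S|$. Terms $o(1)$ tend to zero as $M\to\infty$, uniformly in $K$ and $C$. Note that $N\ge c_0\sqrt M/m^2-1$ and $Nm\le M$. We pad the learner's interaction to $N-1$ episodes and run its output policy as episode $N$.

### C.1 Construction

Define

$$\nu=\frac{4N}{M},\qquad u=\min\Big\{1,\frac{C\nu}{2}\Big\},\qquad \psi=\frac\nu u=\max\Big\{\nu,\frac2C\Big\},\qquad \omega=\frac{\psi}{20m}.$$

The assumptions give

$$\psi\le\frac{4c_0}{m^2},\qquad M\nu^2\psi\le\frac{c\,c_0^2K}{m^4}. \tag{9}$$

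We take $c_0$ small enough that $\psi\le1/8$.

At each step $h\le m$, give each state an independent random type. It is a *decoy* with probability $\omega$. Otherwise it is *live* with probability $7/8$ and *dead* with probability $1/8$. Define two measures on $S$ by the following masses per state:

| Measure | Live | Dead | Decoy |
|---|---|---|---|
| $\tilde p_h$ | $8\nu/7$ | $0$ | $u$ |
| $\tilde q_h$ | $0$ | $8\nu$ | $u$ |

Let $p_h$ and $q_h$ be their normalizations, defined arbitrarily if a measure is zero.

Fix a known partition of $S$ into $K$ equal blocks. For each block and each step $h\le m$, choose an independent, uniformly random *correct action*. Call this collection $\theta$. Let $\Pi$ consist of the $2^{Km}$ deterministic policies that are constant on each block at each of these steps and take action 0 at step $H$.

The only reward is at step $H$. It equals 1 on a known half $S^+$ of the states and 0 on the other half $S^-$. A step is *passed* if its state is live and the correct action is taken. The dynamics are as follows:

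- The initial state is drawn from $p_1$.
- After a step $h<m$, the next state is drawn from $p_{h+1}$ if the step was passed, and from $q_{h+1}$ otherwise.
- After step $m$, the final state is uniform on $S^+$ if the step was passed, and uniform on $S^-$ otherwise.

Call the types *typical* if, at every step, at least $5M/6$ states are live and at least $M/16$ are dead. By Hoeffding's inequality, this event $\mathcal T$ has probability $1-o(1)$. Our family consists of the MDPs with typical types.

On $\mathcal T$, both measures have total mass at least $M\nu/2=2N$. Every transition probability is therefore at most

$$\frac{2\max\{8\nu,u\}}{M\nu}\le\frac CM .$$

Both $p_h$ and $q_h$ are mixtures of the uniform distributions on the three types. The MDP is thus a bottleneck MDP with $|Z|\le3$. For $K=1$, it is a Block MDP.

Since $q_h$ gives no mass to live states, an episode is rewarded exactly when all $m$ steps are passed. The policy that always takes the correct action is therefore optimal and belongs to $\Pi$. Its return is $J^*=\prod_h(1-p_h(\text{decoys}))$. For each step,

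$$\mathbb E\big[p_h(\text{decoys})\,1_{\mathcal T}\big]\le\frac{u\omega M}{M\nu/2}=\frac1{10m}.$$

It follows that

$$\mathbb E[J^*1_{\mathcal T}]\ge0.9-o(1). \tag{10}$$

### C.2 Divergence of One Step

A *Poisson list* from a measure $\tilde p$ contains each state $s$ an independent $\mathrm{Poisson}(\tilde p(s))$ number of times, in uniformly random order. Given its length, its entries are independent draws from the normalized measure.

Fix a step. Given the types, let $X$ be a Poisson list from $\tilde p$, and let $X'$ and $Y$ be Poisson lists from $\tilde q$, all independent. Let $\mathcal P$ and $\mathcal Q$ be the laws of $(X,Y)$ and $(X',Y)$, averaged over the types. Here we do not condition on $\mathcal T$.

**Lemma 4.** *For $c_0$ small enough, $\Lambda:=\mathbb E_{\mathcal Q}\big[(d\mathcal P/d\mathcal Q)^m\big]\le e^{K/100}$.*

*Proof.* The likelihood ratio depends only on how often each state occurs in each list. These pairs of counts are independent and identically distributed across states. Let $\phi_a$ be the Poisson probability mass function with mean $a$. The two laws of one pair $(i,j)$ are

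$$F(i,j)=\omega\,\phi_u(i)\phi_u(j)+(1-\omega)\Big[\tfrac78\phi_{8\nu/7}(i)\phi_0(j)+\tfrac18\phi_0(i)\phi_{8\nu}(j)\Big],$$

$$F'(i,j)=\omega\,\phi_u(i)\phi_u(j)+(1-\omega)\Big[\tfrac78\phi_0(i)\phi_0(j)+\tfrac18\phi_{8\nu}(i)\phi_{8\nu}(j)\Big].$$

At $(0,0)$, both brackets equal $1-2\nu+O(\nu^2)$. At $(1,0)$ and $(0,1)$, both equal $\nu+O(\nu^2)$. At these three points, therefore, $|F-F'|\le c\nu^2$ and $|F/F'-1|\le c\nu\le c\psi$.

Now let $k=i+j\ge2$. Both brackets lie between 0 and $(8\nu)^k/(i!\,j!)$, while

$$F'(i,j)\ge\frac{\omega e^{-2}u^k}{i!\,j!}.$$

Using $8\psi\le1$, we obtain

$$\Big|\frac{F}{F'}-1\Big|\le\frac{e^2(8\psi)^k}{\omega}\le\frac{64e^2\psi^2}{\omega}\le cm\psi .$$

The sum of $|F-F'|$ over these points is at most $e^{16\nu}-1-16\nu\le c\nu^2$.

Put $D=F/F'-1$. We have shown that $|D|\le cm\psi$ and $\mathbb E_{F'}|D|\le c\nu^2$, and clearly $\mathbb E_{F'}D=0$. By (9), $m|D|\le1$ when $c_0$ is small. Hence $(1+D)^m\le e^{mD}\le1+mD+m^2D^2$, and

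$$\mathbb E_{F'}(1+D)^m\le1+cm^3\psi\nu^2 .$$

Multiplying over the $M$ states and using (9) gives $\log\Lambda\le cm^3M\nu^2\psi\le K/100$. ∎

By Hölder's inequality, any event $E$ determined by the two lists and by independent randomness satisfies

$$\mathcal P(E)\le\Lambda^{1/m}\,\mathcal Q(E)^{1-1/m}. \tag{11}$$

### C.3 Combining the Steps

The *muted* environment is the MDP above, except that the final state is always uniform on $S^-$. The *null* environment is muted and, in addition, always draws the state at step $h\le m$ from $q_h$. In the null environment, everything the learner sees is independent of $\theta$.

**Lemma 5.** *Let $E$ be an event determined by $\theta$, the learner's random seed and its observations in $N$ episodes. Then*

$$\Pr_{\mathrm{muted}}(E\cap\mathcal T)\le\Lambda\cdot\Pr_{\mathrm{null}}(E)^{1/4}+2m\,e^{-N/4}.$$

*Proof.* For $j=0,\dots,m$, define a muted environment $W_j$ as follows.

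- At each step $h\le j$, draw lists $(X_h,Y_h)$ in advance. In episode $k$, read the $k$-th entry of $X_h$ when a draw from $p_h$ is required, and the $k$-th entry of $Y_h$ when a draw from $q_h$ is required.
- At each step $j<h\le m$, always make a fresh draw from $q_h$.

The run is aborted at the outset if any list has fewer than $N$ entries. Let $a_j$ be the probability that $W_j$ is not aborted and $E$ occurs. Then $a_0=\Pr_{\mathrm{null}}(E)$.

In $W_j$, the types at step $j$ affect the run only through $(X_j,Y_j)$. This is because step $j+1$ ignores whether step $j$ was passed. The run is therefore a function of $(X_j,Y_j)$ and of independent randomness, and (11) applies.

Replace $(X_j,Y_j)$ by $(X_j',Y_j)$. Condition on the types at step $j$ and on both lists having length at least $N$. Each episode now receives a fresh draw from $q_j$, whichever list it reads. The run thus has the same conditional law as $W_{j-1}$ with those types. The probability that this modified run is not aborted and $E$ occurs is consequently at most $a_{j-1}$. By (11),

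$$a_j\le\Lambda^{1/m}a_{j-1}^{1-1/m}.$$

Since $\Lambda\ge1$ and $(1-1/m)^m\ge1/4$, iterating gives $a_m\le\Lambda a_0^{1/4}$.

Given the types and no abort, $W_m$ has exactly the law of the muted environment. On $\mathcal T$, each of its $2m$ lists has a Poisson length with mean at least $2N$. By the Chernoff bound, each is too short with probability at most $e^{-N/4}$. The lemma follows. ∎

### C.4 Bounding the Learner's Return

We claim that, in the true MDP,

$$\Pr(\mathcal T\text{ holds and one of the }N\text{ episodes is rewarded})=o(1). \tag{12}$$

Couple the true and muted environments so that they agree until the final state of the first rewarded episode.

**The case $K=1$.** Let $E$ be the event that some episode takes all $m$ correct actions. Then $\Pr_{\mathrm{null}}(E)\le N2^{-m}$. A reward in the true environment implies $E$ in the muted one. Lemmas 4 and 5 give (12).

**The case $m\le K\le M$.** Just before the state at step $h\le m$ of an episode is revealed, the learner's seed and past observations determine a *rule* $S\to\{0,1\}$. The rule gives the action that the learner would take in each state. Call it *accurate* if it chooses the correct action on more than $3M/4$ states. Let $E$ be the event that one of the $Nm$ rules is accurate.

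In the null environment, each rule is independent of $\theta$. Given the rule, its fraction of correct states is an average over the $K$ blocks of independent variables in $[0,1]$ with mean $1/2$. Hoeffding's inequality gives

$$\Pr_{\mathrm{null}}(E)\le Nm\,e^{-K/8}\le Me^{-K/8}.$$

Since $K\ge25\log M$, Lemmas 4 and 5 yield

$$\Pr_{\mathrm{muted}}(E\cap\mathcal T)\le M^{1/4}e^{K/100-K/32}+o(1)=o(1).$$

Next, fix $\theta$ and typical types in the true MDP. Each live state has probability at most $6/(5M)$ under $p_h$. Given the past, a rule that is not accurate therefore passes its step with probability at most

$$\frac{3M}{4}\cdot\frac{6}{5M}=0.9 .$$

The probability that some episode is rewarded while using no accurate rule is thus at most $N(0.9)^m=o(1)$. If instead the first rewarded episode uses an accurate rule, then $E$ occurs in the coupled muted environment. This proves (12).

Episode $N$ runs the output policy, so (12) implies $\mathbb E[J(\hat\pi)1_{\mathcal T}]=o(1)$. Together with (10), this shows that for large $M$ some member of the family satisfies

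$$J^*-\mathbb E\,J(\hat\pi)\ge0.8 .$$

The gap $J^*-J(\hat\pi)$ is at most 1. In this member, it therefore exceeds $1/2$ with probability at least $0.6$. ∎

## D Theorem 3

Lemma 1 used only $n\ge\kappa(\Gamma+L)$, so Lemmas 1 and 2 still apply. We again show that the method stops on the event of Lemma 1.

Let $\lambda=\xi/(8CH)$ and $u_h^\pi=\sqrt{|S|}\,\rho_h^\pi$. For $h\ge2$, form $\Sigma_h$ from $u_h^{\pi_1},\dots,u_h^{\pi_t}$ as in Lemma 3.

Suppose that adding $\pi$ would not more than double any $\det\Sigma_h$. Lemma 3 gives a splice with $\|\alpha_h\|_2\le1$ whose errors $g_h=\rho_h^\pi-y_h$ satisfy $|S|\,\|g_h\|_2^2\le\lambda$. In particular, $\|g_h\|_1\le\sqrt\lambda$. Since $w_h\ge1/|S|$, we have $\|g_{h+1}\|_{(h)}\le\sqrt\lambda$, and every row of $P_h^\pi$ has $\|\cdot\|_{(h)}$ norm at most $\sqrt C$. Therefore

$$\|e_h\|_{(h)}\le\|g_{h+1}\|_{(h)}+\|g_hP_h^\pi\|_{(h)}\le\sqrt\lambda+\sqrt{C\lambda}\le\sqrt{\frac{\xi}{2H}} .$$

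By Lemma 2, $\pi$ is not added. As before, every added policy doubles one of the determinants.

It remains to bound the determinants without a rank assumption. Put $\bar\rho_1=\rho_1$, and $\bar\rho_h(s)=C/|S|$ for $h\ge2$. Then $\rho_h^\pi\le\bar\rho_h$ for every policy, and $\bar\rho_h$ has total mass at most $C$. Omitting states with $\bar\rho_h(s)=0$, we can write $u_{h+1}^\pi=b^\pi V$, where

$$b^\pi(s,a)=\frac{\rho_h^\pi(s)\,\pi_h(a|s)}{\sqrt{\bar\rho_h(s)}},\qquad V\big((s,a),s'\big)=\sqrt{|S|\bar\rho_h(s)}\;P_h(s'|s,a).$$

These satisfy $\|b^\pi\|_2\le1$ and $\|V\|_F^2\le|A|C^2$.

Let $\sigma_1,\sigma_2,\dots$ be the singular values of the matrix with rows $u_{h+1}^{\pi_1},\dots,u_{h+1}^{\pi_t}$. The nuclear norm of a product is at most the product of the Frobenius norms, so $\sum_j\sigma_j\le C\sqrt{t|A|}$. Using $\log(1+x^2)\le x$ for $x\ge0$,

$$\log\det(\Sigma_{h+1}/\lambda)=\sum_j\log\big(1+\sigma_j^2/\lambda\big)\le C\sqrt{t|A|/\lambda}.$$

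If the method failed to stop in all $T$ rounds, there would be $T+1\le2T$ reference policies, and

$$T\log2\le HC\sqrt{2T|A|/\lambda}.$$

This implies $T<5H^2C^2|A|/\lambda=40|A|C^3H^3/\xi$, contradicting the choice of $T$. The method therefore stops. The stated number of episodes follows from the bound $3nHT^2$ and from $\Gamma\le\sqrt{C|S|L}$. ∎
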